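# Robust Multi-task Regression with Fewer than $S\log p$ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression tasks that share a design and $S$ relevant features out of $p$ can be learned from about $S+\psi\log p$ clean samples, where the sparsity-overlap $\psi\in[1,S]$ is small for diverse tasks. We ask whether this saving survives sparse gross errors in the responses. For the $\ell_{1,2}+\ell_1$ program of Xu and Leng it does not: under every tuning, $k$ corrupted samples force $n\gtrsim\sqrt{kS\log(p/n)}$. We then give a tractable estimator that, on Gaussian designs, needs only $O(S+\psi\log p)$ samples when a constant fraction of every task is corrupted adversarially. It converges to the truth in the noiseless case, and needs no bound on the size of the signal or of the errors.

## 1 Introduction

Stable estimation of one $S$-sparse vector in $\mathbb R^p$ takes about $S\log(p/S)$ samples. One reason to regress $q$ responses jointly is that the logarithm can disappear. Let $\Theta^*\in\mathbb R^{p\times q}$ have $S$ nonzero rows, and rescale each of them to unit length to obtain $Z^*$. The squared spectral norm
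$$\psi(\Theta^*)\triangleq\|Z^*\|^2$$
is the *sparsity-overlap* of Obozinski et al. (2011). They identified $2\psi\log(p-S)$ as the support recovery threshold of the group Lasso on standard Gaussian designs. For identical tasks $\psi=S$, while for rows in random directions $\psi\lesssim 1+S/q$.

Xu and Leng (2012) allowed an entry-wise sparse matrix of gross errors in the responses, and analyzed the program
$$\min_{\Theta,G}\ \|Y-X\Theta-G\|_F^2+\lambda\|\Theta\|_{1,2}+\rho\|G\|_1. \tag{1}$$
For Gaussian designs their guarantee requires $n\gtrsim S\log p$, as a single task would, together with a known bound $\|X\Theta^*\|_\infty\le\tau$.

Our question is whether gross errors cancel the saving in samples. There is reason to suspect so. The saving comes from combining tasks, and a combination of many corrupted tasks may have no clean entry. Moreover, when $n\ll S\log p$ the design is no longer a restricted isometry on $S$-sparse vectors.

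The answer has two parts. Program (1) loses the entire saving under a constant fraction of outliers, even when these are repeated at the same samples in every task. A different estimator keeps the entire saving against an arbitrary adversary. To our knowledge, it is the first tractable method that provably corrects a constant fraction of errors in this model with $n=o(S\log p)$.

We now turn to related work. Without gross errors, the gain from diverse tasks was also established by Eldar and Rauhut (2010), and studied through the rank by Davies and Eldar (2012). With gross errors and one task, nearly optimal rates are due to Dalalyan and Thompson (2019), Thompson (2020) and Minsker et al. (2022). Applied task by task, these methods need $n\gtrsim S\log(p/S)$. Wei et al. (2015) proved exact recovery for the noiseless form of (1), assuming task-specific designs, random signs and $n\gtrsim S\log^2p$. Merad and Gaïffas (2022) gave robust group-sparse error bounds that do not exploit diversity.

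Several of our ingredients are borrowed. Reweighting by current row norms appears in Cotter et al. (2005), and halving an error radius in stages appears in Kelner et al. (2023), among others. Our spikiness constraint is a localized form of the $\tau$ constraint of Xu and Leng, who followed Agarwal et al. (2012). Lemma 1 conditions block by block, in the spirit of transportation proofs of concentration (Talagrand, 1996). Lemma 3 uses Maurey's sampling argument as in Oliveira (2016).

**Notations:** We write $L=\log(ep)$. For a matrix $H$, $H_j$ is a row and $H^t$ is a column; the columns of $X$ are $x_j$. An index set as a subscript sets everything outside it to zero, and $J^\perp$ is the complement of $J$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The sum and the maximum of the Euclidean row norms are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise. The map $\phi_\ell$ clips each entry to $[-\ell,\ell]$.

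## 2 Problem Formulation and the Main Results

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\Theta^*+\sigma W+G^*+F\in\mathbb R^{n\times q}.$$
Column $t$ of $G^*$ has $k_t=\epsilon_tn$ nonzero entries of arbitrary size. The matrix $F$ is an arbitrary misspecification, such as the contribution of additional small rows of coefficients.

**Condition 1.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$. The entries of $W$ are i.i.d. $\mathcal N(0,1)$ and independent of $X$. The rows of $\Theta^*$ vanish outside a fixed, unknown set $J$ of size $S\ge1$.

**Condition 2.** $\psi(\Theta^*)L\le c_0n$, and $\epsilon_t\le c_0$ for every $t$.

The estimator uses two norms. The first is
$$N(H)\triangleq\min\{\|w\|_2:\ H=\mathrm{diag}(w)Z,\ \|Z\|\le1\}.$$
Equivalently, $N(H)^2$ is the least trace of a diagonal matrix that dominates $HH^\top$. Setting rows to zero does not increase $N$. The Pietsch factorization theorem (see Tropp, 2009) states that
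$$\|H\|_{2\to1}\le N(H)\le\sqrt{\pi/2}\,\|H\|_{2\to1},\qquad \|H\|_{2\to1}\triangleq\max_{\|v\|_2=1}\|Hv\|_1. \tag{2}$$

The second norm measures spikiness. Let $\omega(k)=\sqrt{k\log(en/k)+S}$, which increases on $[0,n]$. For $u\in\mathbb R^n$ and $M\in\mathbb R^{n\times q}$, put
$$\|u\|_\omega\triangleq\max_{T\ne\emptyset}\frac{\|u_T\|_2}{\omega(|T|)},\qquad \|M\|_\omega^2\triangleq\sum_t\|M^t\|_\omega^2 .$$
When $S\le n$, we have $\|M\|_F\le\sqrt{2n}\|M\|_\omega$.

Fix a small constant $\eta$ and let $\mu=\eta\sqrt{n/L}$. Start from $\Theta^{(0)}=0$, and set
$$D_0=8\sqrt{\kappa/n}\,\big(\|Y\|_F+3\sigma\sqrt{nq}\big),\qquad D_r=2^{-r}D_0 .$$
Round $r$, with $\Theta=\Theta^{(r)}$ and $D=D_r$, has three steps.

1. **Clip.** Let $R=Y-X\Theta$. Let $\ell_t$ be the larger of $\sigma/\eta$ and the $\lceil\eta n\rceil$-th largest magnitude in $R^t$. Put $U^t=\phi_{\ell_t}(R^t)$.

2. **Fit.** Let $w_j=\|\Theta_j\|_2$. Obtain $(\hat H,\hat E)$ by minimizing $\|U-(XH-E)\|_F$ over $H,E,Z,Q$ subject to
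$$\begin{aligned}
&\|H\|_F\le D,\qquad \|H\|_{1,2}\le\sqrt{2S}\,D,\\
&\Theta+H=\mathrm{diag}(w)Z+Q,\qquad \|Z\|\le\mu,\qquad N(Q)\le\mu D,\\
&\|XH-E\|_\omega\le5D,\qquad \|E\|_F\le60\eta\sqrt n\,D,\qquad \|E\|_*\le12\sqrt{SL}\,D .
\end{aligned}\tag{3}$$
If (3) is infeasible, take $\hat H=0$.

3. **Threshold.** Keep the $S$ longest rows of $\Theta+\hat H$ to obtain $\Theta^{(r+1)}$.

The second line of (3) forces the update to remain diverse, up to the current uncertainty $D$. The third line prevents the fit from concentrating on outliers, with $E$ absorbing the failure of restricted isometry. Each round is a semidefinite program of polynomial size, since $\|\cdot\|_\omega$ involves only sums of the $k$ largest squared entries. The procedure uses $S,\sigma,\kappa$, but not $\psi$ or the $\epsilon_t$.

### Main results

**Theorem 1.** *There are $\eta,c_0,C_0>0$, depending only on $\kappa$, with the following property. Assume Condition 1 and $S+L\le c_0n$. With probability at least $1-5p^{-4}$, simultaneously for all $\Theta^*$ supported on $J$ and $G^*$ satisfying Condition 2, all $F$, and all $r\ge0$,*
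$$\|\Theta^{(r)}-\Theta^*\|_F\le2^{-r}D_0+C_0\delta,$$
*where*
$$\delta^2\triangleq\frac{\sigma^2S(q+L)}{n}+\sigma^2\sum_{t=1}^q\epsilon_t^2\log\frac e{\epsilon_t}+\frac{\|F\|_F^2}{n}.$$

Thus the adversary may see $X$, $W$ and $\Theta^*$. If $\sigma=0$ and $F=0$, then $\Theta^{(r)}\to\Theta^*$ and $Y-X\Theta^{(r)}\to G^*$ geometrically. For $p\ge S^2$, the first term of $\delta^2$ is the clean minimax rate over row-sparse matrices (Lounici et al., 2011). Each summand of the second is within a logarithm of the single-task lower bound $\sigma^2\epsilon_t^2$ (Gao, 2020).

For $p\ge S^2$, the order $S+\psi\log p$ cannot be improved, even when $G^*=0$. Both reasons are standard.

- If $n<S$, the columns of $X$ in $J$ are linearly dependent. A matrix with $S$ nonzero rows can then be perturbed without changing $Y$, and with arbitrarily little change in $\psi$.
- A matrix whose only nonzero column has $s$ nonzero entries has $\psi=s$. Draw this column from a $\frac12$-separated family of $e^{cs\log(p/s)}$ unit vectors, and let $F$ add Gaussian noise of small constant variance to that task. A guarantee of the above form, with $\sigma=0$, identifies the column. Each sample carries $O(1)$ information, so Fano's inequality forces $n\gtrsim s\log(p/s)$.

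The next theorem shows that (1) has no comparable guarantee.

**Theorem 2.** *Assume Condition 1 with $\Sigma=I$ and $S\le n\le p/2$, and let $F=0$. For universal $c,C>0$, the following holds with probability at least $1-2e^{-cn}$. Let the rows of $\Theta^*$ in $J$ be any unit vectors. Let $G^*$ equal $g$ throughout some $k\ge1$ rows and vanish elsewhere, where $g\ge3(\sqrt S\|X\|_F+\sigma\|W\|_\infty)$. Then for all $\lambda,\rho>0$, every solution of (1) satisfies*
$$\|\hat\Theta-\Theta^*\|_F^2\ge\Big(1-\frac{Cn^2}{kS\log(ep/n)}\Big)\|\Theta^*\|_F^2 .$$
*So does every minimizer of $\|Y-X\Theta\|_1+\lambda\|\Theta\|_{1,2}$.*

Adding the constraint $\|X\Theta\|_\infty\le\tau$, with $\tau>\|X\Theta^*\|_\infty$, does not restore recovery. Either it is inactive and Theorem 2 applies, or $\|X(\hat\Theta-\Theta^*)\|_\infty\ge\tau-\|X\Theta^*\|_\infty$.

**Example 1.** Let the nonzero rows have arbitrary lengths and independent uniform directions. Then $\psi\le C(1+S/q)$ with probability at least $1-2e^{-c(S+q)}$ (Vershynin, 2012, Theorem 5.39). If $\min(q,S)\ge\log p$, Theorem 1 needs only $n=O(S)$, the order required when $J$ is known.

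## 3 A Worked Comparison

We compare the two methods analytically; no simulation was run. Let $q=S$ be large, $S^3\le p\le e^S$, $\Sigma=I$, $\sigma=0$ and $F=0$. Let the nonzero rows of $\Theta^*$ form a normalized Hadamard matrix. Every task uses all $S$ features equally, and $\psi=1$.

With $n=\lceil3S/c_0\rceil$ samples, our iterates converge to $\Theta^*$ despite $\lfloor c_0n\rfloor$ arbitrary errors in every task. At the same sample size, $O(n/\log p)$ corrupted samples give (1) a squared error of at least $\frac12\|\Theta^*\|_F^2$. When $\log p\asymp S$, this is a bounded number of samples. To withstand the fraction $c_0$, program (1) needs $n\gtrsim S\log p$, which in that case is of order $S^2$.

## 4 Conclusion

A constant fraction of gross errors does not change the order of the sample size needed for multi-task regression, although it does for the natural convex program. Our estimator also dispenses with the bound on $\|X\Theta^*\|_\infty$.

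The tolerated fraction $c_0$ is small, and the proof uses Gaussianity. We have not determined the best fraction, nor whether a tractable method can remove the factor $\log(e/\epsilon_t)$.

## 5 Proof of Theorem 1

We first show that column submatrices of $X$ become well conditioned after a controlled perturbation. From this we derive a restricted eigenvalue bound. We then control the clipped noise, and prove that each round halves the error radius.

Here $C$ denotes constants that depend on $\kappa$ but not on $\eta$. We choose $\eta$ small in terms of $\kappa$, and then $c_0\le\eta^2$ small in terms of $\eta$. In particular, $\mu^2\ge\max(1,\psi(\Theta^*))$ and $k_t\le\eta n/2$.

We use Gaussian concentration for Lipschitz functions and two related facts. First, for an $a\times b$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+u$ and $s_{\min}\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$ (Vershynin, 2012). Second, the standard Gaussian measure $\gamma$ satisfies (Maurey, 1991)
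$$\gamma(\mathcal A)\,\gamma\{x:\mathrm{dist}(x,\mathcal A)\ge u\}\le e^{-u^2/4}. \tag{4}$$

### 5.1 Repairing the Design

Let $m=\min(p-S,\lfloor n/50\rfloor)$. For an ordered list $I$ of $m$ distinct indices outside $J$, let $X(I)$ consist of the columns in $J$, in a fixed order, followed by those in $I$.

**Lemma 1.** *With probability at least $1-p^{-4}$, every such $I$ admits a decomposition $X(I)=X^\circ+B$ for which:*

1. *$\|X^\circ v\|_2\ge\frac12\sqrt{n/\kappa}\,\|v\|_2$ for all $v$;*
2. *$\|X^\circ v\|_\omega\le5\|v\|_2$ whenever $v$ vanishes after its first $2S$ coordinates;*
3. *for $0\le b\le m$, the first $S+b$ columns of $B$ have squared Frobenius norm at most $64L(b+1)$.*

*Proof.* Let $\mathcal G$ be the closed set of $n\times(S+m)$ matrices that satisfy property 2 and have $s_{\min}\ge\sqrt n/2$. For a standard Gaussian matrix, the latter fails with probability at most $e^{-0.045n}$, since $S+m\le n/25$. For property 2, apply the bound on $s_{\max}$ to each set of $k$ rows of the first $\min(2S,S+m)$ columns, with $u^2=8k\log(en/k)$. Then $\sqrt k+\sqrt{2S}+u\le5\omega(k)$, and the total failure probability is at most $\sum_{k\ge1}e^{-3k}$. Hence $\gamma(\mathcal G)\ge1/2$.

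Write $X(I)=\Gamma K$, where $K$ is the upper triangular Cholesky factor of the covariance of a row of $X(I)$. Then $\Gamma$ is standard Gaussian, and each initial segment of its columns depends only on the corresponding segment of the list. Split $\Gamma$ into blocks. Block $\Gamma_0$ has the first $S$ columns. For $i\ge1$, block $\Gamma_i$ corresponds to positions $2^{i-1},\dots,2^i-1$ of $I$, the last block being truncated.

Let $f_i(g_0,\dots,g_i)$ be the Gaussian measure of the section of $\mathcal G$ with these first blocks, and let $f_{-1}=\gamma(\mathcal G)$. We construct $\Gamma_i^\circ$ from $\Gamma_0,\dots,\Gamma_i$ so that $f_i(\Gamma_0^\circ,\dots,\Gamma_i^\circ)\ge2^{-i-2}$. Given the earlier blocks, consider
$$\mathcal A_i=\{g:\ f_i(\Gamma^\circ_0,\dots,\Gamma^\circ_{i-1},g)\ge2^{-i-2}\}.$$
This set is closed because $f_i$ is upper semicontinuous. Since $f_i\le1$ and its average over $g$ is at least $2^{-i-1}$, we have $\gamma(\mathcal A_i)\ge2^{-i-2}$. Let $\Gamma_i^\circ$ be the point of $\mathcal A_i$ nearest to $\Gamma_i$, breaking ties lexicographically. As $\Gamma_i$ is independent of $\mathcal A_i$, (4) gives
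$$\Pr\big(\|\Gamma_i-\Gamma_i^\circ\|_F^2>16\cdot2^iL\big)\le2^{i+2}(ep)^{-4\cdot2^i}.$$
This event depends on $I$ only through its first $2^i-1$ entries. The union over all $i$ and $I$ therefore has probability at most
$$\sum_{i\ge0}p^{2^i-1}\,2^{i+2}(ep)^{-4\cdot2^i}\le p^{-4}.$$

The last $f_i$ is the indicator of $\mathcal G$, so $\Gamma^\circ\in\mathcal G$. Outside the union, summing over blocks gives property 3 for $\Gamma-\Gamma^\circ$. Take $X^\circ=\Gamma^\circ K$ and $B=(\Gamma-\Gamma^\circ)K$. All three properties follow, because $K$ is upper triangular with singular values in $[\kappa^{-1/2},1]$. □

Property 3 controls every initial segment at once. This allows us to treat rows of very different lengths without a logarithmic loss.

**Lemma 2.** *On the event of Lemma 1, if $H$ has at most $n/50$ nonzero rows outside $J$, there is $E$ with*
$$\|E\|_F\le12\sqrt L\,\big(\|H\|_F+N(H_{J^\perp})\big),\qquad \|XH-E\|_F\ge\tfrac12\sqrt{n/\kappa}\,\|H\|_F .$$
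*If there are at most $S$ such rows, the same $E$ also satisfies*
$$\|E\|_*\le12\sqrt{SL}\,\|H\|_F,\qquad \|XH-E\|_\omega\le5\|H\|_F .$$

*Proof.* Take an optimal factorization $H_{J^\perp}=\mathrm{diag}(w)Z$ with $w\ge0$. The support of $w$ is the row support of $H_{J^\perp}$. Let $I$ list this support by decreasing $w_j$, padded arbitrarily to length $m$. Index the columns of $B$ by the original features, extend it by zero, and set $E=BH$.

For $b\ge1$, the columns of $B$ at the first $b$ indices of $I$ have total squared norm at most $128Lb$. Summation by parts gives $\|B\,\mathrm{diag}(w)\|_F^2\le128L\|w\|_2^2$. Also $\|BH_J\|_F\le8\sqrt L\|H\|_F$. This proves the first bound, and property 1 gives the second.

In the last case only the first $2S$ columns matter, and this part of $B$ has Frobenius norm at most $12\sqrt{SL}$. Now use $\|AA'\|_*\le\|A\|_F\|A'\|_F$ and property 2. □

### 5.2 A Restricted Eigenvalue Bound

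From now on we also assume $\max_j\|x_j\|_2\le2\sqrt n$. This fails with probability at most $pe^{-n/2}\le p^{-4}$.

**Lemma 3.** *On these events, every $H\in\mathbb R^{p\times q}$ satisfies*
$$\sqrt n\,\|H\|_F\le C\big(\|XH\|_F+\sqrt L\,N(H_{J^\perp})+\|H_{J^\perp}\|_{1,2}\big).$$

*Proof.* Suppose first that $H$ has at most $n/50$ nonzero rows outside $J$. Since $L\le c_0n$, Lemma 2 gives the claim without its last term.

In general, put $V=H_{J^\perp}$, $a=\|V\|_{1,2}>0$ and $d=\lfloor n/50\rfloor$. Draw $j_1,\dots,j_d$ independently with probabilities $\|V_j\|_2/a$. Let $z_i\in\mathbb R^q$ be the direction of row $j_i$, and define
$$\tilde V=\frac ad\sum_{i=1}^d e_{j_i}z_i^\top,\qquad \tilde H=H_J+\tilde V .$$
Then $\mathbb E\tilde H=H$, so $\mathbb E\|\tilde H\|_F\ge\|H\|_F$. By independence,
$$\mathbb E\|X\tilde H\|_F\le\|XH\|_F+2a\sqrt{n/d}.$$

Next, $\|\tilde Vv\|_1=\frac ad\sum_i|\langle z_i,v\rangle|$ has mean $\|Vv\|_1$. Symmetrization with random signs $s_i$, followed by the contraction principle, gives
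$$\mathbb E\|\tilde V\|_{2\to1}\le\|V\|_{2\to1}+\frac{2a}d\,\mathbb E\Big\|\sum_is_iz_i\Big\|_2\le\|V\|_{2\to1}+\frac{2a}{\sqrt d}.$$
By (2), $\mathbb EN(\tilde V)\le\sqrt{\pi/2}\,(N(V)+2a/\sqrt d)$. Apply the first case to $\tilde H$, take expectations, and use $d\ge\max(L,n/100)$. □

### 5.3 Clipped Noise

Call task $t$ *atypical* if $\|W^t\|_2>2\sqrt n$, or if more than $\eta n$ entries of $W^t$ exceed $1/\eta$ in magnitude. Put $\zeta_t=\|W^t\|_2$ for atypical tasks and $\zeta_t=0$ otherwise.

**Lemma 4.** *Given $X$ as above, the following hold with probability at least $1-3p^{-4}$. We have $\|\zeta\|_2\le\sqrt q$. For all levels $\ell_1,\dots,\ell_q\ge0$ simultaneously, the matrix with columns $\xi^t=\phi_{\ell_t}(\sigma W^t)$ satisfies*
$$\|X^\top\xi\|_{\infty,2}\le C\sigma\sqrt{n(q+L)},\qquad \|\xi\|\le C\sigma\sqrt{n+q}.$$

*Proof.* By Gaussian concentration and Hoeffding's inequality, a task is atypical with probability at most $2e^{-\eta^2n/2}$. Cauchy–Schwarz gives $\mathbb E\zeta_t^2\le3ne^{-\eta^2n/4}\le p^{-4}$, and Markov's inequality gives the first claim.

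For the others, define the seminorm
$$h(u)=\Big(\sum_t\sup_{\ell\ge0}\langle u,\phi_\ell(W^t)\rangle^2\Big)^{1/2},$$
so that $\|\xi^\top u\|_2\le\sigma h(u)$. Fix a unit vector $u$. Since $\phi_\ell(x)=\int_0^\ell\mathrm{sign}(x)\mathbf 1\{|x|>s\}\,ds$,
$$\sup_\ell|\langle u,\phi_\ell(W^t)\rangle|\le\int_0^\infty\Big|\sum_iu_i\,\mathrm{sign}(W_{it})\mathbf 1\{|W_{it}|>s\}\Big|\,ds .$$
The right side has $L^2$ norm at most $\int_0^\infty e^{-s^2/4}ds<2$, so $\mathbb Eh(u)\le2\sqrt q$. Moreover $h(u)$ is 1-Lipschitz in $W$. Hence
$$\Pr\big(h(u)>2\sqrt q+x\big)\le e^{-x^2/2}.$$
Apply this with $x^2=10L$ to the $p$ vectors $x_j/\|x_j\|_2$. Then apply it with $x=3\sqrt n$ to a $\frac12$-net of the sphere with at most $5^n$ points. The supremum of $h$ on the sphere is at most twice its maximum on the net. □

### 5.4 Proof of the Main Theorem

All the events above hold together with probability at least $1-5p^{-4}$. None involves $\Theta^*$, $G^*$ or $F$, and the remaining argument is deterministic. Put
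$$\beta=\sqrt{3\eta\log(e/(3\eta))+\eta}.$$
Then $\eta\le\beta\le1$ and $\omega(3\eta n)\le\beta\sqrt n$. Also $\beta\to0$ as $\eta\to0$.

**Lemma 5.** *Suppose a round starts from $\Theta$ with at most $S$ nonzero rows, that $D\ge\delta/\eta^2$, and that*
$$\|\Theta-\Theta^*\|_F\le D,\qquad N(\Theta_{J^\perp})\le4\mu D. \tag{5}$$
*Then its output satisfies (5) with $D/2$ in place of $D$.*

*Proof.* *Feasibility.* Let $H^*=\Theta^*-\Theta$. It has at most $2S$ nonzero rows, so it satisfies the first line of (3). If $w^*$ lists the row norms of $\Theta^*$, then
$$\Theta^*=\mathrm{diag}(w)Z^*+\mathrm{diag}(w^*-w)Z^*,\qquad \|Z^*\|\le\mu,\qquad \|w^*-w\|_2\le D .$$
This gives the second line. Finally, $H^*_{J^\perp}=-\Theta_{J^\perp}$ has at most $S$ nonzero rows. Lemma 2 thus provides $E^*$ satisfying the third line, since $12\sqrt L(1+4\mu)\le60\eta\sqrt n$.

We also have $\|w_{J^\perp}\|_2\le D$. The second line of (3) therefore implies
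$$N\big((\Theta+\hat H)_{J^\perp}\big)\le2\mu D. \tag{6}$$

*Basic inequality.* Put $M^*=XH^*-E^*$ and $\Lambda=X\hat H-\hat E-M^*$. Then $\|\Lambda\|_\omega\le10D$ and $\|\Lambda\|_F\le10\sqrt{2n}D$. The matrix $X\hat H-\hat E$ is the projection of $U$ onto a convex set containing $M^*$, so
$$\|\Lambda\|_F^2\le\langle U-M^*,\Lambda\rangle. \tag{7}$$

Let $A=M^*+E^*+F$. Then $R=A+\sigma W+G^*$ and $\|A\|_F\le C\sqrt n(D+\delta)$. Write $\phi$ for column-wise clipping at the levels $\ell_t$, and define
$$\xi=\phi(\sigma W),\qquad G'=\phi(R)-\phi(A+\sigma W),\qquad V=\phi(A+\sigma W)-\xi-A .$$
Then $U-M^*=\xi+G'+(V+E^*+F)$. We bound the three contributions to (7).

*The noise.* By duality, (3), Lemma 4 and $L\le n$,
$$\langle\xi,\Lambda\rangle\le2\sqrt{2S}D\,\|X^\top\xi\|_{\infty,2}+24\sqrt{SL}D\,\|\xi\|\le CnD\delta. \tag{8}$$

*The gross errors.* At least $\eta n/2$ uncorrupted entries of $R^t$ have magnitude at least the order statistic used in Step 1. Hence
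$$\ell_t\le\sigma/\eta+\sqrt{2/(\eta n)}\,\|A^t+\sigma W^t\|_2 .$$
Using $\|W^t\|_2\le2\sqrt n+\zeta_t$ and $k_t\le\eta n/2$, we get
$$\sqrt{k_t}\,\ell_t\le4\sigma\sqrt{k_t}/\eta+\|A^t\|_2+\sigma\zeta_t .$$
Column $t$ of $G'$ has at most $k_t$ nonzero entries, each of magnitude at most $2\ell_t$. Also $\sigma^2\sum_tk_t\omega(k_t)^2\le n^2\delta^2$ and $\sigma\sqrt q\le\sqrt n\,\delta$. Therefore
$$\begin{aligned}
\langle G',\Lambda\rangle&\le\sum_t2\sqrt{k_t}\,\ell_t\,\omega(k_t)\|\Lambda^t\|_\omega\\
&\le20D\Big[\frac{4n\delta}\eta+\beta\sqrt n\,\big(\|A\|_F+\sigma\sqrt q\big)\Big]\le CnD\Big(\beta D+\frac\delta\eta\Big).
\end{aligned}\tag{9}$$

*The remainder.* Clipping is monotone and 1-Lipschitz, so $|V_{it}|\le|A_{it}|$. Let $T_t$ contain the indices $i$ with $|A_{it}+\sigma W_{it}|>\ell_t$. If $t$ is typical, add those with $|W_{it}|>1/\eta$. Then $|T_t|\le\eta n+k_t+\eta n\le3\eta n$.

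Outside $T_t$ we have $V_{it}=\sigma W_{it}-\xi_{it}$. This vanishes for typical $t$, and has magnitude at most $\sigma|W_{it}|$ otherwise. Thus
$$\|V\|_F\le\beta\sqrt n\,\|M^*\|_\omega+\|E^*+F\|_F+\sigma\|\zeta\|_2,$$
and Cauchy–Schwarz gives
$$\langle V+E^*+F,\Lambda\rangle\le CnD(\beta D+\delta). \tag{10}$$

*Contraction.* Since $\delta\le\eta^2D$, inequalities (7)–(10) yield $\|\Lambda\|_F\le C\sqrt{\beta n}\,D$. Let $\Delta=\Theta+\hat H-\Theta^*=\hat H-H^*$. We have $X\Delta=\Lambda+\hat E-E^*$ and $\|\Delta\|_{1,2}\le2\sqrt{2S}D$, while (6) bounds $N(\Delta_{J^\perp})$. Lemma 3 gives
$$\|\Delta\|_F\le C\big(\sqrt\beta+\eta+\sqrt{S/n}\big)D\le D/4$$
for small $\eta$.

The output is a nearest matrix to $\Theta+\hat H$ with at most $S$ nonzero rows. It is therefore within $2\|\Delta\|_F\le D/2$ of $\Theta^*$. Thresholding preserves (6), which is the second half of (5) at radius $D/2$. □

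*Proof of Theorem 1.* In every round $\|\hat H\|_F\le D_r$, and $\Theta^{(r)}$ has at most $S$ nonzero rows. Hence $\|\Theta^{(r+1)}-\Theta^{(r)}\|_F\le2D_r$, and
$$\|\Theta^{(r)}-\Theta^{(s)}\|_F\le4D_s\qquad(r\ge s). \tag{11}$$

Suppose $\|\Theta^*\|_F\le D_0$. Then (5) holds initially. By Lemma 5 it persists up to and including the first $s$ with $D_s<\delta/\eta^2$, or forever if there is no such $s$. The error is thus at most $D_r$ for $r\le s$. By (11), it is at most $5\delta/\eta^2$ afterwards.

Suppose instead that $\|\Theta^*\|_F>D_0$. Let $\Omega$ be the support of $G^*$. Lemma 2 with $H=\Theta^*$ gives
$$\|(X\Theta^*)_{\Omega^\perp}\|_F\ge\Big(\tfrac12\sqrt{n/\kappa}-5\beta\sqrt n-12\sqrt L\Big)\|\Theta^*\|_F\ge\tfrac14\sqrt{n/\kappa}\,\|\Theta^*\|_F .$$
Since $\|W\|_F^2\le4nq+q$, the left side is at most $\|Y\|_F+3\sigma\sqrt{nq}+\|F\|_F$. So $\|\Theta^*\|_F\le D_0/2+4\sqrt\kappa\,\delta$, which forces $\|\Theta^*\|_F\le8\sqrt\kappa\,\delta$. By (11) with $s=0$, every iterate has error at most $5\|\Theta^*\|_F\le40\sqrt\kappa\,\delta$. □

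## 6 Proof of Theorem 2

Outliers repeated across tasks create a large rank-one component in the clipped residual. Some feature correlates strongly with it, so $\lambda$ must be large, and then few relevant features can be selected. We use the dual form of the $\ell_1$ quotient property of Gaussian matrices (Wojtaszczyk, 2010; Foucart & Rauhut, 2013, Chapter 11).

**Lemma 6 (quotient property).** *Let $X$ be standard Gaussian and $p\ge2n$. With probability at least $1-e^{-cn}$, every $v\in\mathbb R^n$ satisfies $\|X^\top v\|_\infty\ge c\sqrt{\log(ep/n)}\,\|v\|_2$.*

*Proof of Theorem 2.* Assume this event, and that the columns of $X$ in $J$ form a matrix of spectral norm at most $3\sqrt n$. The latter fails with probability at most $e^{-n/2}$.

We may suppose $\|\hat\Theta-\Theta^*\|_F\le\sqrt S$, since otherwise the claim holds. Then $R=Y-X\hat\Theta$ satisfies $\|R-G^*\|_\infty\le g/3$.

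For (1), minimization over $G$ shows that $U\triangleq2(R-\hat G)$ equals $\phi_\rho(2R)$. For the $\ell_1$ loss, let $U$ be the subgradient of $\|\cdot\|_1$ at $R$ that certifies optimality. In both cases,
$$\|x_j^\top U\|_2\le\lambda\ \text{ for all }j,\qquad\text{with equality if }\hat\Theta_j\ne0 .$$

Put $u=\|U\|_\infty>0$. Entries of $R$ in the corrupted rows are at least $2g/3$, and all entries have magnitude at most $4g/3$. So every entry of $U$ in a corrupted row is at least $u/2$. The vector $v=U\mathbf 1/\sqrt q$ therefore has $\|v\|_2\ge u\sqrt{kq}/2$, and Lemma 6 gives
$$\lambda\ge\|X^\top v\|_\infty\ge\tfrac c2\,u\sqrt{kq\log(ep/n)} .$$

Let $a$ be the number of $j\in J$ with $\hat\Theta_j\ne0$. Then
$$a\lambda^2\le\sum_{j\in J}\|x_j^\top U\|_2^2\le9n\|U\|_F^2\le9n^2qu^2 .$$
Hence $a\le Cn^2/(k\log(ep/n))$. Each of the other $S-a$ rows in $J$ contributes $1$ to the squared error, and $\|\Theta^*\|_F^2=S$. □
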